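# The Critical Noise Exponent 4/9 of Hashim's Prescribed-Performance Attitude Estimators on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how rough the gyroscope noise can be before Hashim's two stochastic attitude estimators lose their prescribed performance. The vector measurements are exact, the horizon is finite, the initial error is nonzero, and the performance funnel excludes half-turn errors. The integrated noise is a nondegenerate three-axis fractional Brownian motion with Hurst index $H\in(1/4,1)$. For all positive gains, the funnel is kept almost surely if and only if $H\ge 4/9$. Matching upper and lower bounds are obtained for the logarithm of the tail of the peak transformed error. For white noise, this peak exceeds $x$ with probability $\exp(-\Theta(\sqrt{x}\,e^{x/2}))$. For individual noise paths, the critical modulus of continuity is $u^{4/9}\ln^{2/9}(1/u)$, up to a constant factor. Without the covariance adaptation, failure has positive probability for every $H\in(1/4,1/2)$. Changing one exponent in the adaptation moves the threshold to any value in $(1/4,4/9]$.

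**Index Terms.** Attitude estimation, SO(3), prescribed performance, adaptive gain, colored noise, fractional Brownian motion, Wong–Zakai limit, lower bound.

## I. Introduction

A vehicle that steers by an attitude estimate needs that estimate to be accurate throughout a maneuver. Nonlinear complementary filters [2] provide asymptotic convergence. Prescribed performance [3] and funnel control [4] ask for more: the error must remain in a shrinking set, called the funnel. This is enforced through a transformed error $\mathcal E$ that becomes infinite at the boundary. The method was applied to deterministic attitude filters in [5].

Hashim [1] extended it to Brownian gyroscope noise of unknown covariance. His semi-direct and direct estimators adapt an estimate $\hat\sigma$ of the covariance bound, following [6]. The dynamics are read in the sense of Stratonovich, partly because that interpretation also suits colored noise. This raises two questions. Which colored noises do the estimators tolerate? How close to the boundary does the error come?

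The closest results known to us concern scalar equations with memoryless feedback. Let $m$ be the distance to the boundary. For Brownian noise, Feller's test shows that the critical restoring drift has order $1/m$; see So, Clark and Fan [7]. Hu, Nualart and Song [8] treated singular drifts under fractional noise with $H>1/2$. Di Nunno, Mishura and Yurchenko-Tytarenko [9] proved that a drift of order $m^{-\gamma}$ confines any $\alpha$-Hölder noise if $\gamma>(1-\alpha)/\alpha$.

With frozen parameter estimates, the correction in [1] has order $\ln(1/m)/m$. The criterion of [9] then covers only $\alpha>1/2$. However, $\hat\sigma$ grows while the boundary is being approached, and this growth turns out to set the threshold.

Let $\mathcal E^*$ be the peak transformed error on a finite horizon. With exact vector measurements, a nonzero initial error, a funnel that excludes half-turns, and noise on all three axes, the contributions are the following.

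1. For fractional noise with $H\in(1/4,1)$ and any positive gains, both estimators of [1] satisfy, as $x\to\infty$,
$$
-\ln\mathbb P\{\mathcal E^*\ge x\}\asymp
\begin{cases}
x^{H}e^{(9H-4)x},&H>4/9,\\
x^{13/9},&H=4/9,\\
1,&H<4/9.
\end{cases}
$$
At $H=1/2$ the tail is doubly exponential. The Lyapunov inequality stated in [1] would give only $O(e^{-x}/x)$.
2. The funnel is kept along every path for which the gyro-propagated attitude is $4/9$-Hölder. The exact order of the critical modulus of continuity is found, and a failing path is constructed.
3. The margin below $1/2$ is shown to come from the covariance adaptation. A one-parameter modification attains every threshold in $(1/4,4/9]$.

Looking backward from a hitting time is borrowed from the pathwise arguments of [8], [9]. Conditioning along a Cameron–Martin direction is a standard device for Gaussian extrema [13]. Here these tools are combined with a bound on the adaptive gains and an induction over scales.

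Section II collects notation and known facts. Section III formulates the problem. Section IV states and proves the results. Section V draws consequences for design, and Section VI concludes.

## II. Notations and Preliminaries

For $x,y\in\mathbb R^3$, let $[x]_\times y=x\times y$, and let $\mathrm{vex}$ be the inverse of $[\cdot]_\times$. Put $\mathcal P_a(A)=(A-A^\top)/2$ and, for $R\in\mathbb{SO}(3)$, $\|R\|_I=\frac14\mathrm{Tr}\{\mathbf I_3-R\}$. Two standard identities are
$$
[Rx]_\times=R[x]_\times R^\top,\qquad \mathrm{Tr}\{A[x]_\times\}=-2\,\mathrm{vex}(\mathcal P_a(A))^\top x. \tag{1}
$$

Write $L(r)=\ln(e/r)$ for $0<r\le1$. For an interval $I$, the ramp $\psi_I$ equals $0$ before $I$, equals $1$ after $I$, and is affine on $I$. Also, $\mathrm{osc}(\beta,I)=\max_{s,t\in I}|\beta(t)-\beta(s)|$.

Positive constants $c,C$ may change from line to line. They may depend on all fixed data of the problem, but not on the noise path or on the levels $\varepsilon$ and $x$. The relation $f\asymp g$ means $cg\le f\le Cg$.

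A fractional Brownian motion (fBm) $\beta:\mathbb R\to\mathbb R^3$ has independent centered Gaussian components with $\beta(0)=0$ and $\mathbb E(\beta_i(t)-\beta_i(s))^2=|t-s|^{2H}$. Its derivative has spectral density proportional to $|\lambda|^{1-2H}$, so $H=1/2$ corresponds to white noise. On $[0,T]$, consider
$$
dR_g=R_g[(\Omega+b)\,dt+\mathcal Q\,d\beta]_\times,\qquad R_g(0)=\mathbf I_3, \tag{2}
$$
where $\Omega$ is deterministic, measurable and bounded, and $b$ and $\mathcal Q$ are constant.

For $H>1/4$, the dyadic piecewise linear approximations of $\beta$ converge to a geometric rough path [10]. The corresponding solutions of (2) converge uniformly to an adapted process $R_g$, which is the Stratonovich solution when $H=1/2$. Fix $p$ with $\max\{3,1/H\}<p<4$. Let $N(I)=N_\beta(I)$ be the homogeneous $p$-variation norm of the rough path on $I$. It increases with $I$ and dominates $\mathrm{osc}(\beta,I)$.

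The following facts are used. For (F1)–(F3) see [11, Chs. 9, 10, 15], and for (F4) see [12].

**(F1) Tail and support.** For all $y>0$, one has $\mathbb P\{N(I)>y|I|^H\}\le Ce^{-cy^2}$ and $\mathbb P\{N([0,T])<y\}>0$.

**(F2) Euler estimates.** For any geometric $p$-rough path driving (2), and $s\le t$ in $I\subset[0,T]$,
$$
\|R_g(t)-R_g(s)\|\le C(|I|+N(I)),
$$
$$
\|R_g(s)^\top R_g(t)-\mathbf I_3-[\mathcal Q(\beta(t)-\beta(s))]_\times\|\le C(|I|+N(I)^2).
$$
For $N(I)\ge1$ these bounds follow from compactness of $\mathbb{SO}(3)$.

**(F3) Translation.** For piecewise linear $h$, almost surely the rough path of $\beta+h$ is the translate of that of $\beta$, and $N_{\beta+h}(I)\le C(N_\beta(I)+\int_I|\dot h|)$.

**(F4) Cameron–Martin shifts.** Let $h\ne0$ have finite Cameron–Martin norm $\|h\|_{\mathcal H}$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$
\mathbb P\{\beta\in A\}\ge e^{-\|h\|_{\mathcal H}^2}\,\mathbb P\{\beta+h\in A\}^2 .
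$$
Moreover, $\beta=\beta^\perp+Zh/\|h\|_{\mathcal H}$, where $Z$ is standard normal and independent of $\beta^\perp$.

**Lemma 1.** Let $I_0,\dots,I_{n-1}$ be intervals with $|I_{k+1}|\le q|I_k|$, where $q<1$. The following hold with constants depending only on $q$ and $H$.

(i) If the intervals lie in $[0,\infty)$, then for all $v_k\in\mathbb R^3$,
$$\Big\|\sum_k v_k\psi_{I_k}\Big\|_{\mathcal H}^2\le C\sum_k|v_k|^2|I_k|^{-2H}.$$

(ii) The variable $Y=\big(\sum_k\mathrm{osc}(\beta,I_k)^2|I_k|^{-2H}\big)^{1/2}$ satisfies $\mathbb P\{Y>C\sqrt n+y\}\le e^{-cy^2}$ for all $y>0$.

**Proof.** See Appendix A.

## III. Problem Formulation with Prescribed Performance

### A. Measurements and Estimators

The true attitude obeys $\dot R=R[\Omega]_\times$. The gyroscope reports $\Omega_m\,dt=(\Omega+b)\,dt+\mathcal Q\,d\beta$, so $R_g$ in (2) is the attitude propagated by the gyroscope alone. As in the theorems of [1], the vector measurements are exact.

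For the direct estimator, let $M=\sum_is_i\upsilon_i^{\mathcal I}(\upsilon_i^{\mathcal I})^\top$ be the weighted matrix of the inertial directions. It is positive definite with trace $3$. For the semi-direct estimator, let $M=\mathbf I_3$. Let $\underline\lambda\in(0,2]$ be the least eigenvalue of $3\mathbf I_3-M$. With $\tilde R=R^\top\hat R$ and $M^{\mathcal B}=R^\top MR$, define
$$
z=\tfrac14\mathrm{Tr}\{M^{\mathcal B}(\mathbf I_3-\tilde R)\},\qquad \Upsilon=\mathrm{vex}(\mathcal P_a(M^{\mathcal B}\tilde R)).
$$
Let $(q_0,q)$ be a unit quaternion of $\tilde R$, and put $\bar M=3\mathbf I_3-M^{\mathcal B}$. Then $z=\frac12q^\top\bar Mq$ and $\Upsilon=q_0\bar Mq-q\times\bar Mq$ [1, Appendix A]. Hence
$$
\|\tilde R\|_I=|q|^2\le 2z/\underline\lambda,\qquad |\Upsilon|^2\ge q_0^2|\bar Mq|^2\ge 2z(\underline\lambda-2z). \tag{3}
$$

The performance function is $\xi(t)=(\xi_0-\xi_\infty)e^{-\ell t}+\xi_\infty$, with $\xi_0\ge\xi_\infty>0$ and $\ell>0$. The funnel is $z<\rho(t):=\bar\delta\xi(t)$, with $\bar\delta>0$. Put $\rho_\infty=\bar\delta\xi_\infty$ and
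$$
\mathcal E=\tfrac12\ln\frac{\rho+z}{\rho-z},\qquad \mu=\frac{\rho}{2(\rho^2-z^2)}.
$$
The estimators are
$$
\begin{aligned}
d\hat R&=\hat R[\Omega_m\,dt-U\,dt]_\times,\qquad U=\hat b+W,\\
\dot{\hat b}&=\gamma_1(\mathcal E+1)e^{\mathcal E}\mu\Upsilon,\\
\dot{\hat\sigma}_i&=\gamma_2(\mathcal E+2)e^{a\mathcal E}\mu^2\Upsilon_i^2,\qquad i=1,2,3,\\
W&=2\tfrac{\mathcal E+2}{\mathcal E+1}\,\mu\,\mathrm{diag}(\Upsilon)\hat\sigma+k\Upsilon .
\end{aligned}\tag{4}
$$
In the semi-direct and direct cases, respectively,
$$
k=2\,\frac{k_w\mathcal E\mu-\dot\xi/(4\xi)}{1-\|\tilde R\|_I},\qquad
k=\frac{k_w\mathcal E\mu-\dot\xi/\xi}{\underline\lambda\,(1-\|\tilde R\|_I)}.
$$
The estimators of [1] have $a=1$. Here $1\le a<8$ is allowed, and
$$
\nu=2+a/4\in[9/4,4).
$$

**Assumption 1.** The gains $\gamma_1,\gamma_2,k_w$ are positive and $\mathcal Q$ is invertible. The initial state is deterministic, with $\hat\sigma_i(0)\ge0$ and
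$$0<z(0)<\rho(0)<\underline\lambda/2 .$$

**Remark 1.** By (3), the last inequality keeps the funnel away from half-turn errors, where $k$ is undefined. The conditions $z(0)>0$ and $\det\mathcal Q\neq0$ are needed only to drive the error toward the boundary.

### B. Pathwise Solutions and the Distance to the Boundary

Substituting $\hat R=DR_g$ turns the first equation of (4) into
$$
\dot D=-D[R_gU]_\times. \tag{5}
$$
For every continuous $R_g:[0,T]\to\mathbb{SO}(3)$ with $R_g(0)=\mathbf I_3$, the triple $(D,\hat b,\hat\sigma)$ thus solves an ordinary differential equation that is locally Lipschitz inside the funnel. Its maximal solution is taken as the solution of (4). By continuous dependence on $R_g$, it is the Wong–Zakai limit for fBm, and the Stratonovich solution for $H=1/2$.

Define the margin and its hitting times by
$$
m=\rho-z\in(0,1),\qquad T_\varepsilon=\inf\{t\le T:m(t)\le\varepsilon\},\qquad\inf\emptyset=\infty .
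$$
Let $\mathcal E^*$ be the supremum of $\mathcal E$ over the interval of existence in $[0,T]$. Since $\rho_\infty\le me^{2\mathcal E}\le2$, one has $\mu\asymp1/m$ and $\mathcal E+1\asymp L(m)$. Therefore
$$
\begin{gathered}
W_i=(g\hat\sigma_i+k)\Upsilon_i,\qquad g\asymp 1/m,\qquad 0\le k\le CL(m)/m,\\
\dot{\hat\sigma}_i=f\Upsilon_i^2,\qquad f\asymp L(m)m^{2-2\nu},\qquad
|\dot{\hat b}|\le CL(m)m^{-3/2}|\Upsilon| .
\end{gathered}\tag{6}
$$
In particular,
$$
|U|\le C\,\frac{L(m)+\Gamma}{m},\qquad \Gamma(t):=\int_0^tL(m)m^{2-2\nu}\,du. \tag{7}
$$
The solution therefore continues as long as $m$ stays bounded away from zero. The funnel is said to be *kept* if $\mathcal E^*<\infty$, and to *fail* otherwise. Moreover,
$$
\{T_{\rho_\infty e^{-2x}}\le T\}\subset\{\mathcal E^*\ge x\}\subset\{T_{2e^{-2x}}\le T\}. \tag{8}
$$

For an interval $I\subset[0,T]$, put $\omega(I)=|I|+\max_{s,t\in I}\|R_g(t)-R_g(s)\|$.

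**Lemma 2.** Suppose the solution exists on $I=[s,t]$.

(i) The margin satisfies
$$
m(t)-m(s)\ge c\int_I\frac{\sum_i\hat\sigma_i\Upsilon_i^2}{m}-C\omega(I)-C\int_I\Big(|\hat b|+\omega(I)^2\,\frac{|\hat\sigma|+L(m)}{m}\Big).
$$

(ii) For every $v\in\mathbb R^3$,
$$
\big|m(t)-m(s)+\tfrac12\Upsilon(s)^\top v\big|\le C\Big(\|R_g(s)^\top R_g(t)-\mathbf I_3-[v]_\times\|+|I|+\int_I|U|\Big).
$$

**Proof.** See Appendix B.

**Remark 2.** The Wong–Zakai term in [1] differentiates $\mu$ but not $\Upsilon$. At $\tilde R=\mathbf I_3$, the Brownian generator applied to $\|\tilde R\|_I$ equals $\mathrm{Tr}\{\mathcal Q\mathcal Q^\top\}/4>0$, so the inequality $\mathcal LV\le0$ stated in [1] does not hold there. No stability theorem of [1] is used below.

## IV. Limits of Prescribed Performance on SO(3)

Assumption 1 is in force throughout this section. Every statement applies to both estimators.

### A. The Response Time of the Adaptation

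Define
$$
\tau(r)=r^\nu L(r)^{-1/2}.
$$
To see the origin of this scale, suppose the margin stays near $r$ for a time $t$. By (6), $\hat\sigma$ gains about $tL(r)r^{2-2\nu}$, and the error is moved inward by about $t^2L(r)r^{1-2\nu}$. This displacement equals $r$ when $t=\tau(r)$.

The next two lemmas make this precise. The noise must outrun $\tau$ to reach the boundary, and a noise that outruns it can be steered there.

**Lemma 3.** Let $\eta=(4-\nu)/40$. There are $c_0\in(0,1]$ and $\varepsilon_0>0$ with the following property. Suppose $\varepsilon\le\varepsilon_0$, $T_\varepsilon\le T$, and
$$
\omega(I)\le\varepsilon^{1-\eta}\quad\text{whenever }|I|\le\tau(\varepsilon). \tag{9}
$$
Then, for every $r\in[\varepsilon,\varepsilon^{1-\eta}]$,
$$
\omega\big([(T_\varepsilon-\tau(r))_+,\,T_\varepsilon]\big)>c_0r. \tag{10}
$$

**Proof.** The first task is to bound the adaptive states. Write $L=L(\varepsilon)$ and
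$$
S=1+|\hat\sigma(T_\varepsilon)|,\qquad B=1+\max_{t\le T_\varepsilon}|\hat b(t)|,\qquad J=\int_0^{T_\varepsilon}\frac{\sum_i\hat\sigma_i\Upsilon_i^2}{m}.
$$
Each $\hat\sigma_i$ is nonnegative and nondecreasing. Since $\frac{d}{dt}|\hat\sigma|^2=2f\sum_i\hat\sigma_i\Upsilon_i^2$,
$$
S^2\le C+CL\varepsilon^{3-2\nu}J.
$$
Since $f\ge cL(m)m^{-5/2}$, (6) gives $|\dot{\hat b}|^2\le CL\varepsilon^{-1/2}\sum_i\dot{\hat\sigma}_i$. By the Cauchy–Schwarz inequality,
$$
B^2\le CL\varepsilon^{-1/2}S.
$$
Split $[0,T_\varepsilon]$ into at most $1+T/\tau(\varepsilon)$ intervals of length at most $\tau(\varepsilon)$. Summing Lemma 2(i) over them and using (9) gives
$$
J\le C\big(\varepsilon^{1-\eta}/\tau(\varepsilon)+B+\varepsilon^{1-2\eta}(S+L)\big).
$$
Combine the three bounds, absorbing constants and powers of $L$ into $\varepsilon^{-\eta}$. For small $\varepsilon$,
$$
S^2\le\varepsilon^{-3\eta}\max\big\{\varepsilon^{4-3\nu},\ \varepsilon^{11/4-2\nu}S^{1/2},\ \varepsilon^{4-2\nu}S\big\}.
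$$
Both $11/6-4\nu/3$ and $4-2\nu$ exceed $2-3\nu/2$, because $1<\nu<4$. Hence, in each of the three cases,
$$
S\le\varepsilon^{2-3\nu/2-3\eta},\qquad B\le\varepsilon^{3(1-\nu)/4-2\eta}. \tag{11}
$$

Now suppose that (10) fails for some $r$, and put $s_0=(T_\varepsilon-\tau(r))_+$. On any subinterval of $[s_0,T_\varepsilon]$, the last integral in Lemma 2(i) is at most
$$
r^\nu\big(B+r^2(S+L)/\varepsilon\big)\le Cr\big(\varepsilon^{(\nu-1)/4-5\eta}+\varepsilon^{2-\nu/2-8\eta}\big),
$$
by (11). Both exponents are positive, so this is at most $c_0r$ once $\varepsilon$ is small in terms of $c_0$. Consequently, for $s\in[s_0,T_\varepsilon]$,
$$
m(s)-\varepsilon+c\int_s^{T_\varepsilon}\frac{\sum_i\hat\sigma_i\Upsilon_i^2}{m}\le C_1c_0r, \tag{12}
$$
where $c$ and $C_1$ do not depend on $c_0$.

Take $c_0\le1/C_1$. Then $m\le2r$ on $[s_0,T_\varepsilon]$. Since $2r<m(0)$, it follows that $s_0>0$, so the interval has length $\tau(r)$. On it, $|\Upsilon|\ge c$ by (3), and
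$$
\hat\sigma_i(u)\ge cL(r)r^{2-2\nu}\int_{s_0}^u\Upsilon_i^2 .
$$
Thus
$$
\int_{s_0}^{T_\varepsilon}\frac{\sum_i\hat\sigma_i\Upsilon_i^2}{m}
\ge cL(r)r^{1-2\nu}\sum_i\Big(\int_{s_0}^{T_\varepsilon}\Upsilon_i^2\Big)^2
\ge cL(r)r^{1-2\nu}\tau(r)^2=cr .
$$
Since $m(s_0)\ge\varepsilon$, this contradicts (12) if $c_0$ is small enough. ∎

Either (9) fails, or (10) holds with $r=\varepsilon$. Hence, for $\varepsilon\le\varepsilon_0$,
$$
T_\varepsilon\le T\ \Longrightarrow\ \omega(I)>c_0\varepsilon\ \text{ for some $I$ with }|I|\le\tau(\varepsilon). \tag{13}
$$

**Lemma 4.** There are $\zeta\in(0,1/8]$, $\kappa_0>0$ and a finite set $V\subset\mathbb R^3$ with the following property. Put $r_n=m(0)(1-\zeta)^n$. Let $I_n=[t_n,t_{n+1}]$ be consecutive intervals with $t_0=0$ and $0<|I_n|\le\kappa_0\tau(r_n)$. Then all $t_n\le T/2$.

Suppose also that $N_\beta(I_n)\le\zeta^2r_n$ for all $n<K$, where $K\le\infty$. Then there are $v_n\in V$ such that the solution driven by
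$$
\beta+h,\qquad h=\sum_{n<K}r_nv_n\psi_{I_n},
$$
satisfies, for every $n<K$,
$$
m\ge r_n/2\ \text{ on }I_n,\qquad |m(t_{n+1})-r_{n+1}|\le\zeta r_{n+1}. \tag{14}
$$

**Proof.** The number $\zeta$ is chosen first and $\kappa_0$ afterwards. Unmarked constants depend on neither. Since $\sum_n|I_n|\le\kappa_0/\zeta$, a small $\kappa_0$ ensures $t_n\le T/2$ and $\rho(t_n)\ge\rho(0)-z(0)/2$.

Suppose $v_0,\dots,v_{n-1}$ have been chosen. Later ramps do not affect the solution on $[0,t_n]$. Since $m(t_n)\le m(0)$, one has $z(t_n)\ge z(0)/2$, and so $|\Upsilon(t_n)|\ge c$ by (3). Also,
$$0\le m(t_n)-r_{n+1}\le2\zeta r_n .$$
As $\mathcal Q$ is invertible, there is $v_n\in\zeta^2\mathbb Z^3$ with $|v_n|\le C\zeta$ and
$$
\big|\tfrac12r_n\Upsilon(t_n)^\top\mathcal Qv_n-(m(t_n)-r_{n+1})\big|\le C\zeta^2r_n.
$$
The lattice points in this ball form the set $V$.

As long as $m\ge r_n/2$ within $I_n$, the inequality $\nu>2$ gives
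$$
\Gamma\le C\sum_{j\le n}|I_j|L(r_j)r_j^{2-2\nu}\le C_\zeta L(r_n)^{1/2}r_n^{2-\nu}.
$$
By (7), $\int_{t_n}^t|U|\le C_\zeta\kappa_0r_n$. For small $\kappa_0$, this integral and $|I_n|$ are both at most $\zeta^2r_n$. By (F3), $N_{\beta+h}(I_n)\le C\zeta r_n$. Lemma 2(ii) and (F2) now yield
$$
\big|m(t)-m(t_n)+\psi_{I_n}(t)\,(m(t_n)-r_{n+1})\big|\le C\zeta^2r_n .
$$
Choose $\zeta$ so that $C\zeta\le1/2$. Then $m(t)\ge r_{n+1}-\zeta r_n/2>r_n/2$, so the estimate persists throughout $I_n$. Its value at $t_{n+1}$ completes (14). ∎

### B. Prescribed Performance Along Individual Noise Paths

Define
$$
\phi(u)=u^{1/\nu}L(u)^{1/(2\nu)},\qquad
\langle R_g\rangle=\limsup_{u\downarrow0}\ \sup_{|t-s|\le u}\frac{\|R_g(t)-R_g(s)\|}{\phi(u)}.
$$
For the estimators of [1], $\phi(u)=u^{4/9}L(u)^{2/9}$.

**Theorem 1.** Consider either estimator (4), with $1\le a<8$, under Assumption 1.

(i) There is $c_*>0$ such that the funnel is kept for every continuous $R_g$ with $\langle R_g\rangle<c_*$. In particular, it is kept whenever $R_g$ is $1/\nu$-Hölder.

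(ii) There is an absolutely continuous noise path $\beta$ for which $\langle R_g\rangle<\infty$ and the funnel fails.

**Proof.** Note that $\phi(\tau(r))\asymp r$. If $\langle R_g\rangle<c_*$ and $\varepsilon$ is small, every interval of length at most $\tau(\varepsilon)$ has
$$\omega(I)\le\tau(\varepsilon)+Cc_*\varepsilon .$$
For small $c_*$ and $\varepsilon$, this is at most $c_0\varepsilon$. Then $T_\varepsilon=\infty$ by (13), which proves (i).

For (ii), apply Lemma 4 to the zero path, with $K=\infty$ and $|I_n|=\kappa_0\tau(r_n)$. The resulting path $h$ is absolutely continuous, and the funnel fails by (14).

Suppose $|I_{n+1}|<u\le|I_n|$. Before $t_{n+1}$, the speed of $h$ is at most $Cr_n/|I_n|$. After $t_{n+1}$, its total length is at most $Cr_n$. Its length over any time interval of duration $u$ is therefore at most $Cr_n\le C\phi(u)$. By (2), $\langle R_g\rangle<\infty$. ∎

### C. Prescribed Performance Under Fractional Noise

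**Theorem 2.** Consider either estimator (4), with $1\le a<8$, under Assumption 1. Let $T>0$, and let $\beta$ be an fBm with $H\in(1/4,1)$.

(i) If $H>1/\nu$, then $-\ln\mathbb P\{\mathcal E^*\ge x\}\asymp x^He^{4(\nu H-1)x}$ for large $x$.

(ii) If $H=1/\nu$, then $-\ln\mathbb P\{\mathcal E^*\ge x\}\asymp x^{1+H}$ for large $x$.

(iii) If $H<1/\nu$, then $0<\mathbb P\{\mathcal E^*=\infty\}<1$.

Thus the funnel is kept almost surely if and only if $H\ge4/(8+a)$.

**Proof.** By (8), it suffices to estimate $\mathbb P\{T_\varepsilon\le T\}$ with $\varepsilon\asymp e^{-2x}$. Throughout, $\varepsilon$ is small and $L=L(\varepsilon)\asymp x$.

*Step 1: upper bounds when $\nu H\neq1$.* Cover $[0,T]$ by at most $C/\tau(\varepsilon)$ overlapping intervals of length at most $2\tau(\varepsilon)$, so that each interval in (13) lies in one of them. If $T_\varepsilon\le T$, then (13) and (F2) show that one of these has $N\ge c\varepsilon$. By (F1),
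$$
\mathbb P\{T_\varepsilon\le T\}\le\frac{C}{\tau(\varepsilon)}\exp\big(-c\,\varepsilon^{2-2\nu H}L^H\big).
$$
If $\nu H>1$, the prefactor is absorbed into the exponential. This is the upper bound on the probability in (i).

For any $H$ and a fixed small $\varepsilon$, the same argument shows that $N([0,T])<c\varepsilon$ implies $T_\varepsilon=\infty$. This event has positive probability by (F1), which proves the right-hand inequality in (iii).

*Step 2: upper bound when $\nu H=1$.* Let $\mathcal N$ be the event that $N(I)\le|I|^H\varepsilon^{-\eta/2}$ for all $I\subset[0,T]$ with $|I|\ge\tau(\varepsilon)$. Each such $I$ lies in an interval at most three times as long, with endpoints on a grid of mesh $\tau(\varepsilon)$. Hence
$$\mathbb P(\mathcal N^c)\le C\tau(\varepsilon)^{-2}\exp(-c\varepsilon^{-\eta}).$$

On $\mathcal N$, condition (9) holds by (F2). Suppose also that $T_\varepsilon\le T$. For $r\in[\varepsilon,\varepsilon^{1-\eta}]$, let $I$ be the interval in (10). Then (F2) gives
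$$
c_0r<\omega(I)\le C\big(\mathrm{osc}(\beta,I)+\tau(r)+r^2\varepsilon^{-\eta}\big).
$$
The last two terms are $o(r)$ uniformly in $r$, so $\mathrm{osc}(\beta,I)\ge cr$.

Let $t$ be the first grid point at or after $T_\varepsilon$. Then $I\subset[t-2\tau(r),t]$. Take these larger intervals for all $r=2^j\varepsilon$ in $[\varepsilon,\varepsilon^{1-\eta}]$. There are $n\asymp L$ of them, and the associated variable $Y$ of Lemma 1(ii) satisfies
$$
Y^2\ge c\sum_r r^2\tau(r)^{-2H}=c\sum_rL(r)^H\ge cL^{1+H}.
$$
This is much larger than $n$. Lemma 1(ii) and a union bound over $t$ give
$$
\mathbb P\{T_\varepsilon\le T\}\le\mathbb P(\mathcal N^c)+C\tau(\varepsilon)^{-1}e^{-cL^{1+H}}\le e^{-c'L^{1+H}}.
$$

*Step 3: lower bounds at a finite level.* For any $H$, use Lemma 4 with
$$
|I_n|=\kappa\,r_n^{\max\{\nu,1/H\}}L(r_n)^{-1/2},\qquad\kappa\le\kappa_0.
$$
Then $r_n^2|I_n|^{-2H}=\kappa^{-2H}r_n^{-2(\nu H-1)_+}L(r_n)^H$, and $L(r_n)\ge1+\zeta n$. By (F1) and a union bound, $\kappa$ can be fixed so that, with probability at least $1/2$, one has $N_\beta(I_n)\le\zeta^2r_n$ for all $n$.

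Let $K$ be minimal with $2r_K\le\varepsilon$. Let $F$ be the set of noise paths whose solution satisfies (14) for all $n<K$. On $F$, one has $T_\varepsilon\le t_K\le T/2$.

Lemma 4 uses at most $|V|^K$ deterministic shifts. One of them therefore satisfies $\mathbb P\{\beta+h\in F\}\ge\frac12|V|^{-K}$. By (F4) and Lemma 1(i),
$$
-\ln\mathbb P\{\beta\in F\}\le C\sum_{n<K}r_n^{-2(\nu H-1)_+}L(r_n)^H\le
\begin{cases}
C\varepsilon^{2-2\nu H}L^H,&\nu H>1,\\
CL^{1+H},&\nu H\le1.
\end{cases}
$$
Here the cost of order $K$ from the choice of $h$ is absorbed because each summand is at least $1$. This completes (i) and (ii).

From now on, let $\nu H<1$. On $F$,
$$
\Gamma(t_K)\le C\sum_{n<K}L(r_n)^{1/2}r_n^{1/H+2-2\nu}\le CL^{3/2}\max\{1,\varepsilon^{1/H+2-2\nu}\}\le\varepsilon^{2-\nu}.
$$
Hence
$$
\mathbb P\{T_\varepsilon\le T/2,\ \Gamma(T_\varepsilon)\le\varepsilon^{2-\nu}\}\ge e^{-CL^2}. \tag{15}
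$$

*Step 4: passing from $\varepsilon$ to $\varepsilon/2$.* The aim is to show that almost all paths which reach margin $\varepsilon$ with a moderate gain go on to reach $\varepsilon/2$ with a moderate gain.

Fix $\bar\nu\in(\nu,1/H)$. Since $H>1/4$ and $\bar\nu>2$, there is $\varsigma>0$ with
$$
3\varsigma<\min\{1-H\bar\nu,\ 2H\bar\nu-1\}.
$$
Put $\Delta=\varepsilon^{\bar\nu}$ and $s_j=j\Delta$ for $j\ge0$. For a deadline $T'\le3T/4$, define
$$
A_j=\{s_j<T_\varepsilon,\ \Gamma(s_j)\le\varepsilon^{2-\nu}\},\qquad
G(\varepsilon,T')=\bigcup_{j:\,s_j\le T'}A_j\cap\{T_\varepsilon\le s_{j+2}\}.
$$
The events $A_j$ decrease with $j$. Taking the last grid point before $T_\varepsilon$ shows that
$$
\{T_\varepsilon\le T',\ \Gamma(T_\varepsilon)\le\varepsilon^{2-\nu}\}\subset G(\varepsilon,T')\subset\{T_\varepsilon\le T\}. \tag{16}
$$
Assume $T'+2\Delta\le3T/4$, and write $G=G(\varepsilon,T')$ and $G'=G(\varepsilon/2,T'+2\Delta)$. The claim is that, uniformly in $T'$,
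$$
\mathbb P(G\setminus G')\le\varepsilon^\varsigma\,\mathbb P(G)+\exp(-\varepsilon^{-\varsigma}). \tag{17}
$$

Only indices with $s_j\le T'$ are considered. Let $\mathcal N$ now be the event that $N([s_j,s_{j+2}])^2\le\varepsilon^{1+\varsigma}$ for all of them. By (F1),
$$\mathbb P(\mathcal N^c)\le C\Delta^{-1}\exp(-c\varepsilon^{-2\varsigma}).$$
On $A_j$, define a linear prediction of the margin and its minimum over the second half of the window:
$$
X_j(t)=m(s_j)-\tfrac12\Upsilon(s_j)^\top\mathcal Q(\beta(t)-\beta(s_j)),\qquad
X_j^*=\min_{s_{j+1}\le t\le s_{j+2}}X_j(t).
$$

Work on $A_j\cap\mathcal N$, with $s_j\le t\le\min\{s_{j+2},T_{\varepsilon/2}\}$. The increase of $\Gamma$ is at most $C\Delta L\varepsilon^{2-2\nu}=o(\varepsilon^{2-\nu})$. By (7), $\int_{s_j}^t|U|\le C\Delta\varepsilon^{1-\nu}=o(\varepsilon)$. Lemma 2(ii) and (F2) therefore give
$$
\Gamma(t)\le(\varepsilon/2)^{2-\nu},\qquad |m(t)-X_j(t)|\le\varepsilon/4,\qquad |m(t)-m(s_j)|\le C\sqrt\varepsilon. \tag{18}
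$$
These estimates have two consequences.

First, on $A_j\cap\mathcal N\cap\{X_j^*\le0\}$ one has $s_j<T_\varepsilon\le s_{j+2}$. These events lie in $G$, and no outcome belongs to more than two of them. Thus
$$
\sum_j\mathbb P(A_j\cap\{X_j^*\le0\})\le2\,\mathbb P(G)+C\Delta^{-1}\mathbb P(\mathcal N^c). \tag{19}
$$

Second, consider an outcome in $\mathcal N\cap(G\setminus G')$. By (18) with $j=0$, one has $T_\varepsilon>s_2$. Choose $j$ with $s_{j+1}<T_\varepsilon\le s_{j+2}$. Membership in $G$ is witnessed by $j$ or by $j+1$. In either case $A_j$ holds and $s_j\le T'$.

If $T_{\varepsilon/2}\le s_{j+2}$, then (18) and (16) would put the outcome in $G'$. Hence $T_{\varepsilon/2}>s_{j+2}$, and (18) gives $0<X_j^*\le2\varepsilon$. It also gives $m(s_j)\le C\sqrt\varepsilon$. By (3), some coordinate of $\mathcal Q^\top\Upsilon(s_j)$ then has modulus at least a fixed $c_2>0$. With
$$A_{j,i}=A_j\cap\{|(\mathcal Q^\top\Upsilon(s_j))_i|\ge c_2\},$$
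it follows that
$$
\mathcal N\cap(G\setminus G')\subset\bigcup_{j,i}A_{j,i}\cap\{0<X_j^*\le2\varepsilon\}. \tag{20}
$$

It remains to compare the events in (19) and (20). Apply the decomposition in (F4) with $h=e_i\psi_{[s_j,s_{j+1}]}$, where $e_i$ is the $i$th coordinate vector. By Lemma 1(i), $\|h\|_{\mathcal H}\le C\Delta^{-H}$.

Since $h$ vanishes on $[0,s_j]$, the event $A_{j,i}$ and the variables $m(s_j)$ and $\Upsilon(s_j)$ are determined by $\beta^\perp$. Since $h=e_i$ on $[s_{j+1},s_{j+2}]$, the variable $X_j^*$ is an affine function of $Z$ once $\beta^\perp$ is fixed. On $A_{j,i}$, its slope has modulus at least $c\Delta^H$. After possibly changing the sign of $Z$, there is thus $y=y(\beta^\perp)$ such that
$$
\{X_j^*\le0\}=\{Z\ge y\},\qquad \{0<X_j^*\le2\varepsilon\}\subset\{y-w\le Z<y\},\qquad w=C\varepsilon^{1-H\bar\nu}.
$$

Put $\Lambda=\varepsilon^{-\varsigma}$, so that $\Lambda\ge2$ and $w\Lambda\le C\varepsilon^{2\varsigma}\le1$. For every real $y$,
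$$
\mathbb P\{y-w\le Z<y\}\le Cw\Lambda\,\mathbb P\{Z\ge y\}+e^{-\Lambda^2/8}. \tag{21}
$$
To check this, let $\varphi$ be the standard normal density.

- If $y\le1$, the left side is at most $w$, and $\mathbb P\{Z\ge y\}\ge c$.
- If $1<y\le\Lambda$, the density on $[y-w,y]$ is at most $e\varphi(y)$, and $\mathbb P\{Z\ge y\}\ge\varphi(y)/(2y)$.
- If $y>\Lambda$, the left side is at most $\mathbb P\{Z\ge\Lambda/2\}\le e^{-\Lambda^2/8}$.

Integrate (21) over $A_{j,i}$, sum over $i$ and $j$, and use (19) and (20). The result is
$$
\mathbb P(G\setminus G')\le C\varepsilon^{2\varsigma}\,\mathbb P(G)+C\Delta^{-2}\exp(-c\varepsilon^{-2\varsigma}),
$$
which implies (17).

*Step 5: reaching the boundary.* Put $\varepsilon_n=2^{-n}\varepsilon$ and $T'_n=T/2+2\sum_{j<n}\varepsilon_j^{\bar\nu}$. For small $\varepsilon$, all $T'_n\le3T/4$. Let $p_n=\mathbb P(G(\varepsilon_n,T'_n))$. By (15)–(17),
$$
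p_0\ge e^{-CL^2},\qquad p_{n+1}\ge(1-\varepsilon_n^\varsigma)p_n-\exp(-\varepsilon_n^{-\varsigma}).
$$
For a sufficiently small fixed $\varepsilon$, it follows that
$$
\inf_np_n\ge\tfrac12e^{-CL^2}-2\exp(-\varepsilon^{-\varsigma})>0.
$$
The events $\{T_{\varepsilon_n}\le T\}$ have probability at least $p_n$ and decrease to $\{\mathcal E^*=\infty\}$. This completes (iii). ∎

## V. Consequences for Estimator Design

**Corollary 1.** Let Assumption 1 hold, except that $\gamma_2=0$. For every $T>0$ and every $H\in(1/4,1/2)$, the funnel fails with positive probability.

**Proof.** Now $\hat\sigma$ is constant, so (7) holds with any $\nu\in(2,4)$. Choose $\nu\in(2,1/H)$. Lemma 2(ii), Lemma 4, the bound (15), and Steps 4 and 5 use the feedback law only through its causality and through (7), with $\nu>2$. They therefore apply unchanged. ∎

**Tuning.** Theorem 2(iii) holds for all positive gains, every initial value $\hat\sigma(0)\ge0$, every invertible $\mathcal Q$ however small, and every horizon however short. No choice of the gains of [1] restores the guarantee for $H\in(1/4,4/9)$. The exponent $a$ does restore it: for any $H\in(1/4,1)$, it suffices to take
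$$\max\{1,\,4/H-8\}\le a<8 .$$

**White noise.** In the model of [1], $\mathcal Q(t)$ is bounded and may vary with time. Then $R_g$ solves an Itô equation with bounded coefficients, so it is almost surely $4/9$-Hölder on bounded intervals. Theorem 1(i) gives a single event of probability one on which the funnel is kept for all horizons, gains and initial states covered by Assumption 1. For constant invertible $\mathcal Q$ and $a=1$, Theorem 2(i) gives, for large $x$,
$$
\exp(-C\sqrt x\,e^{x/2})\le\mathbb P\{\mathcal E^*\ge x\}\le\exp(-c\sqrt x\,e^{x/2}).
$$

**Wide initial funnels.** The simulations of [1] use $\rho(t)=1.392e^{-4t}+0.048$, which initially admits half-turns. For the semi-direct estimator, $\rho(t)<\underline\lambda/2=1$ from $t=0.1$ s onward. Theorem 1(i) applies from that time to any solution that has reached it, since the initial adaptive states are arbitrary apart from $\hat\sigma\ge0$.

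## VI. Conclusion

With exact vector measurements and a funnel that excludes half-turns, the estimators of [1] tolerate noise rougher than the Brownian noise for which they were designed. Their covariance adaptation responds to a margin $m$ in a time of order $m^{9/4}/\sqrt{\ln(1/m)}$. Under Assumption 1, this time scale determines the critical modulus of continuity, the critical Hurst index $4/9$, and the order of the logarithmic tail of the peak transformed error. The results concern finite horizons. They make no claim about convergence as $t\to\infty$ or about noisy vector measurements.

## Appendix A: Proof of Lemma 1

Put $\chi(y)=\min\{y,1/y\}^{\min\{H,1-H\}}$. Since the lengths $|I_k|$ decrease geometrically, $\sum_k\chi(|\lambda||I_k|)\le C$ for every $\lambda\neq0$. Also, $\int_0^\infty\chi(y)\,dy/y<\infty$. By the Cauchy–Schwarz inequality, for all $u_k\ge0$,
$$
\int_{\mathbb R}\Big(\sum_ku_k\,\chi(|\lambda||I_k|)\Big)^2\frac{d\lambda}{|\lambda|}\le C\sum_ku_k^2. \tag{22}
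$$

Let $\mathcal F$ denote the Fourier transform. Let $\dot h$ and $\theta$ be compactly supported step functions, with $h(0)=0$. The spectral representation of fBm gives
$$
\|h\|_{\mathcal H}^2=C_H\int|\lambda|^{2H-1}|\mathcal F\dot h|^2\,d\lambda,\qquad
\mathrm{Var}\int\theta^\top d\beta=C_H'\int|\lambda|^{1-2H}|\mathcal F\theta|^2\,d\lambda .
$$

For (i), one has $|\mathcal F\dot\psi_I|\le\min\{1,2/(|\lambda||I|)\}$. Hence
$$|\lambda|^H|\mathcal F\dot\psi_I|\le2|I|^{-H}\chi(|\lambda||I|).$$
Apply (22) with $u_k=|v_k||I_k|^{-H}$.

For (ii), $Y$ is the supremum of the centered Gaussian variables
$$
\sum_k|I_k|^{-H}v_k^\top(\beta(t_k)-\beta(s_k)),\qquad [s_k,t_k]\subset I_k,\qquad\sum_k|v_k|^2\le1.
$$
Since $|\mathcal F\mathbf 1_{[s_k,t_k]}|\le\min\{|I_k|,2/|\lambda|\}$, one has
$$|\lambda|^{1-H}|I_k|^{-H}|\mathcal F\mathbf 1_{[s_k,t_k]}|\le2\chi(|\lambda||I_k|).$$
By (22), all these variables have variance at most $C$. Self-similarity and stationarity of increments give $\mathbb EY^2\le Cn$.

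The Borell–Tsirelson–Ibragimov–Sudakov inequality [12] states that a Gaussian supremum with variances at most $s^2$ exceeds its mean by $y$ with probability at most $e^{-y^2/(2s^2)}$. This proves (ii). ∎

## Appendix B: Proof of Lemma 2

Put $A=M^{\mathcal B}\tilde R=R^\top MDR_g$, so that $z=\frac34-\frac14\mathrm{Tr}\{A\}$. The functions $R$ and $\rho$ are Lipschitz.

For (i), freeze $R$ and $R_g$ at time $s$ by setting
$$
\bar z(u)=\tfrac34-\tfrac14\mathrm{Tr}\{R(s)^\top MD(u)R_g(s)\}.
$$
Then $\bar z(s)=z(s)$, and $|\bar z-z|\le C\omega(I)$ on $I$. By (5) and (1),
$$
\dot{\bar z}=\tfrac14\mathrm{Tr}\{R_g^\top R_g(s)R(s)^\top MDR_g\,[U]_\times\}=-\tfrac12(\Upsilon+\epsilon)^\top U .
$$
Here $|\epsilon|\le C\omega(I)$, because the matrix in front of $[U]_\times$ is within $C\omega(I)$ of $A$.

Now $(\Upsilon_i+\epsilon_i)\Upsilon_i\ge\frac12\Upsilon_i^2-\frac12\epsilon_i^2$, and $g$, $k$ and $\hat\sigma_i$ are nonnegative. Therefore
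$$
(\Upsilon+\epsilon)^\top U\ge\tfrac g2\sum_i\hat\sigma_i\Upsilon_i^2-C|\hat b|-C\omega(I)^2(g|\hat\sigma|+k).
$$
Integrating over $I$ and using (6) proves (i).

For (ii), (5) gives $\|D(t)-D(s)\|\le C\int_I|U|$. Hence
$$
\|A(t)-A(s)R_g(s)^\top R_g(t)\|\le C\Big(|I|+\int_I|U|\Big).
$$
Take traces, and note that $-\frac14\mathrm{Tr}\{A(s)[v]_\times\}=\frac12\Upsilon(s)^\top v$ by (1). Since $m=\rho-z$, this proves (ii). ∎
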